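# Sharp Sample-Size Penalties for Independence Tests using a Wild Bootstrap

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much an independence test can lose by using a wild bootstrap, which only swaps $Y$-values within fixed pairs, instead of all permutations. Schrab, Kim, Guedj and Gretton (2022) showed that the two calibrations give the same minimax rates for HSIC over Sobolev balls. We compare them for all statistics and all classes of alternatives.

Suppose that a level-$\alpha$ permutation test on $n$ observations has type II error at most $\beta$ over some class, and write $a=\ln(1/\alpha)$ and $b=\ln(1/\beta)$. The worst-case sample size needed to match it with a wild bootstrap is of order $n\min(a/b,\ln n)$ if $\alpha\le\beta$, and of order $nb/a$ if $\beta\le\alpha$. These bounds are non-asymptotic and hold for $1/n!\le\alpha\le1/4$ and $e^{-n}\le\beta\le1/4$. The wild bootstrap thus loses only a constant factor, in every problem, when the two errors are balanced. At a fixed level, however, it can require $n^2$ observations. For fixed $\beta$ and vanishing $\alpha$ we also obtain exact constants. For the two-sample problem, the penalty never exceeds a factor of 2.

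## 1 Introduction

Nonparametric tests of independence are usually calibrated by permuting one of the two samples. This is expensive for an incomplete $U$-statistic, because each permutation calls for new kernel evaluations. Schrab et al. (2022) therefore use a wild bootstrap. They show that it amounts to swapping $Y$-values within fixed pairs, so that its level is non-asymptotic. They also prove that, in the quadratic-time case, it attains the same rates over Sobolev balls as permutations, and conclude that it costs no power. In this paper, we find out how far this conclusion extends when the **statistic**, the **class of alternatives** and the **error probabilities** are arbitrary.

**Related work: power of wild bootstrap and permutation tests.** The wild bootstrap for kernel tests was studied by Chwialkowski et al. (2014). Minimax rates for independence testing were obtained by Berrett et al. (2021), Albert et al. (2022) and Kim et al. (2022); see Schrab (2025) for a survey. Closest to us, Domingo-Enrich et al. (2025) prove that even a subgroup of the swaps gives optimal rates for discrete, Hölder and HSIC alternatives, and they recommend it in place of uniform permutations. These results concern particular statistics and classes. To our knowledge, none gives a guarantee for arbitrary alternatives, or an unbounded gap between the two calibrations.

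**Related work: subgroups, betting and unequal errors.** Koning and Hemerik (2024) show that a subgroup can increase the power of a given statistic in location models. We leave the statistic free, in which case a subgroup can only lose. Podkopaev et al. (2023) build sequential independence tests by betting on within-pair swaps, and our lower bounds apply to those tests. For two simple hypotheses, Pensia et al. (2024) determine the sample complexity under unequal errors, which the Hellinger distance alone does not capture. A similar effect lies behind our examples. The main difficulty here is the converse, where both hypotheses are composite and the alternative has no structure.

**Contributions and outline.** In Section 2, we define the worst-case penalty. In Section 3, we construct alternatives which are hard for every wild bootstrap test, including one which the permutation HSIC test detects. In Section 4, we prove our main result: no class of alternatives is worse than these examples by more than a constant factor. In Section 5, we obtain exact constants for fixed power. In Section 6, we treat the two-sample problem. Limitations are discussed in Appendix A, and the proofs are in Appendix B.

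## 2 Background

**Independence testing.** We observe i.i.d. copies $Z_i=(X_i,Y_i)$ from a law $P$ on $\mathbb R^{d_x}\times\mathbb R^{d_y}$. All such laws are assumed to have Lebesgue densities. A test $\phi$ is a measurable function with values in $[0,1]$, giving the probability of rejection. Its power on $n$ observations is written $P^n\phi$. Throughout,
$$a=\ln(1/\alpha),\qquad b=\ln(1/\beta),\qquad (n)_k=n(n-1)\cdots(n-k+1).$$
The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants unless stated otherwise.

**Permutations and the wild bootstrap.** For a permutation $\pi$, let $z^\pi=((x_i,y_{\pi(i)}))_i$. A test is calibrated at level $\alpha$ by a group $G$ if
$$\frac1{|G|}\sum_{\pi\in G}\phi(z^\pi)\le\alpha\qquad\text{for every }z.\tag{1}$$
For a *permutation test*, $G$ is the full symmetric group. For a *wild bootstrap test*, there are $N=2m$ observations, arranged in pairs $\zeta_j=(Z_{2j-1},Z_{2j})$. The group is then generated by the $m$ swaps
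$$\zeta=((x,y),(x',y'))\ \longmapsto\ \zeta^\circ=((x,y'),(x',y)).$$
Condition (1) for a subgroup implies (1) for the whole group.

Any test whose level is proved by exchangeability of the bootstrap replicates satisfies (1), since that proof applies to the uniform law on an orbit. This covers the independence tests of Schrab et al. (2022), for every design and collection of kernels, and the binned tests of Domingo-Enrich et al. (2025). By Ville's inequality, (1) also covers betting on swaps up to a horizon $N$.

**The worst-case penalty.** Let $N^*(n,\alpha,\beta)$ be the smallest even $N$ with the following property. For every level-$\alpha$ permutation test $\phi$ on $n$ observations, there is a level-$\alpha$ wild bootstrap test $\psi$ on $N$ observations such that
$$P^n\phi\ge1-\beta\quad\Longrightarrow\quad P^N\psi\ge1-\beta\qquad\text{for every }P.$$
The test $\psi$ may not depend on $P$. An upper bound on $N^*$ therefore transfers every uniform power guarantee from permutations to the wild bootstrap.

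## 3 Hard alternatives for the wild bootstrap

Call a pair $\zeta$ *neutral* if the density of $P^2$ takes the same value at $\zeta$ and $\zeta^\circ$. Let $S$ be the number of non-neutral pairs in the sample. Given the orbit and the orientation of these $S$ pairs, the sample is uniform over a fraction $2^{-S}$ of the swap patterns. Every wild bootstrap test therefore satisfies
$$P^N\psi\ \le\ \mathbb E\min(1,\alpha2^S)\ \le\ \alpha+\frac{\ln2}{a}\,\mathbb ES,\tag{2}$$
where the second inequality uses convexity of $s\mapsto\alpha2^s$ on $[0,a/\ln2]$.

We describe two examples on finite sets of labels. To obtain densities, replace each label by an independent draw from a smooth bump, using disjoint compact supports for distinct labels. Whether a pair is neutral depends only on its labels. After a dilation, the densities obey any prescribed upper bound, and $p_{xy}-p_x\otimes p_y$ lies in any prescribed Sobolev ball.

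In the first example, a few observations are very unlikely under independence.

**Lemma 1 (rare matches).** *Let $X$ be uniform on $\{1,\dots,J\}$. Let $Y=X$ with probability $\eta$, and otherwise let $Y$ be an independent uniform label. Some level-$\alpha$ permutation test has power at least*
$$\mathbb E\min\big(1,\alpha(n)_W\big)-2n^2/J,\qquad W\sim\mathrm{Bin}(n,\eta).$$
*A pair is non-neutral with probability at most $\eta(2-\eta)+4/J$.*

In the second, a few combinations are impossible under the alternative. Permutations can inspect $n(n-1)$ mismatched combinations, whereas swaps inspect only $N$.

**Lemma 2 (rare exclusions).** *Suppose that $q=16a/(n-1)\le1/2$. Let $Y$ be uniform on $\{1,\dots,J\}$. Let $X$ be a random subset of $\{1,\dots,J\}\setminus\{Y\}$ which contains each element independently with probability $q$. Some level-$\alpha$ permutation test has type II error at most $\alpha^{2n}+n^2/J$. Every level-$\alpha$ wild bootstrap test has type II error at least $(1-\alpha)(1-q)^N$.*

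A gap already occurs for the standard kernel statistic.

**Proposition 1.** *Fix $\beta\in(0,1)$ and let $\alpha=1/\binom n2$. For large $n$, there are a smooth density on $\mathbb R^2$ and a Gaussian kernel such that the exact permutation test based on the complete HSIC $U$-statistic has power at least $1-\beta$ on $n$ observations. Every level-$\alpha$ wild bootstrap test needs $N\ge c_\beta\,n\ln n$ observations to reach this power.*

## 4 Sharp non-asymptotic penalty for independence testing

To prove an upper bound, we show that a failure of all wild bootstrap tests forces a failure of all permutation tests. The first step produces a law which is close to the alternative and almost invariant under each transposition of $Y$-values.

We write $H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$ for the Hellinger distance. We write $\lambda^{(ij)}$ for the image of a law $\lambda$ under the exchange of $y_i$ and $y_j$. A law is *exchangeable* if it is invariant under reordering whole observations.

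**Lemma 3.** *Suppose that no level-$\alpha$ wild bootstrap test on $m$ pairs has power at least $1-\beta$ throughout a class $\mathcal A$. Let $M$ be even with $4\le M\le m$. There are an exchangeable law $\lambda$ of $M$ observations and a finite mixture $\mu_M$ of laws $P^M$, $P\in\mathcal A$, such that*
$$\mathrm{KL}(\lambda\|\mu_M)\le\frac{Mb}{m}\qquad\text{and}\qquad H^2(\lambda,\lambda^{(ij)})\le\frac{120(a+b)}m\quad\text{for all }i,j.$$

Passing from single transpositions to all permutations costs a factor $\ln n$ in relative entropy, as in the logarithmic Sobolev inequality for random transpositions (Lee and Yau, 1998). We show that this factor can be avoided by discarding the few observations whose matching is too predictable. The price is then paid in the type II error. Together, the two arguments give our main result.

**Theorem 1.** *Let $n\ge2$ and $\alpha,\beta\in(0,1/4]$.*

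*(i) We have*
$$N^*(n,\alpha,\beta)\ \lesssim\ n\,\frac{a+b}{\min(a,b,n)+a/\ln n}.$$

*(ii) If $\alpha\ge1/n!$ and $\beta\ge e^{-n}$, this bound is sharp:*
$$\frac{N^*(n,\alpha,\beta)}n\ \asymp\ \begin{cases}\min(a/b,\ \ln n)&\text{if }\alpha\le\beta,\\[2pt] b/a&\text{if }\beta\le\alpha.\end{cases}$$
*The lower bound holds for a single alternative which is known to the wild bootstrap test.*

The proof is in Appendix B.3. In the range of part (ii), there are three regimes.

> - If $a\asymp b$, the wild bootstrap loses only a constant factor, for every class of alternatives.
> - If $a\gg b$, it can lose a growing factor, but never more than order $\ln n$.
> - If $b\gg a$, it can lose a polynomial factor. For example, $N^*(n,0.05,e^{-n})\asymp n^2$.

In particular, at fixed $\alpha$ and $\beta$, the equality of rates found by Schrab et al. (2022) needs no smoothness, boundedness or particular metric, provided that the statistic may be changed. The equivalence holds for all problems precisely when $a\asymp b$.

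## 5 Exact constants for fixed power

Small levels arise whenever tests are aggregated or corrected for multiplicity. In this regime, the example of Lemma 1 is the worst case even in the leading constant. Define $\rho_k$ by $\mathbb P(\mathrm{Poisson}(\rho_k)\ge k)=1-\beta$, so that $\rho_1=b$.

**Theorem 2.** *Fix $\beta\in(0,1)$ and let $n\to\infty$. In (i) and (ii), let $1/n!\le\alpha=\alpha_n\to0$.*

*(i) Fix an integer $k\ge1$. Suppose that $\alpha\ge n^{-k}$ and, if $k\ge2$, that $\liminf a/\ln n>k-1$. Then*
$$N^*(n,\alpha,\beta)\sim\frac{n\log_2(1/\alpha)}{\rho_k}.$$

*(ii) Suppose that $a/\ln n\to\infty$, and let $\gamma=a/\ln n!\in(0,1]$. Then*
$$N^*(n,\alpha,\beta)\sim\frac{2}{2-\gamma}\,n\log_2n.$$

*(iii) If $\beta\le1/4$, then $\sup_{1/n!\le\alpha\le1/4}N^*(n,\alpha,\beta)\sim2\log_2n!$.*

To reach the smallest permutation p-value, the swap group must have at least as many elements as the symmetric group, that is, $2^{N/2}\ge n!$. Part (iii) says that this counting condition is also sufficient, to first order in $N$, for every problem and every level in the stated range.

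The proof, in Appendix B.4, is constructive. It turns the given permutation test into a rule for predicting whether a pair has been swapped, in the spirit of the hybrid argument of Yao (1982). The rule is stabilised by bagging (Breiman, 1996; Soloff et al., 2024), and is then used to bet on fresh pairs as in Podkopaev et al. (2023).

## 6 Bounded penalty for two-sample testing

For two samples of equal size, a permutation test satisfies (1) for all rearrangements of the pooled data. A wild bootstrap test satisfies it for the exchanges $X_i\leftrightarrow Y_i$. Although MMD and HSIC admit a common treatment, the following elementary fact shows that the unbounded penalties above are specific to independence.

**Proposition 2.** *For every level-$\alpha$ two-sample permutation test with $n$ observations per sample, some level-$\alpha$ wild bootstrap test with $2n$ observations per sample has the same power against every alternative. The factor 2 is asymptotically optimal.*

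## Appendix A. Discussions

**Comparison with Sobolev rates.** Our examples do not contradict the theorems of Schrab et al. (2022). Those theorems guarantee power above an $L^2$ separation threshold, and they make no comparison for alternatives below it.

**Limitations.** Our upper bounds concern sample size. They do not assert that HSIC itself attains them, or that the resulting tests are fast. The test in Theorem 1 comes from duality, and the one in Theorem 2 averages over exponentially many terms. For $\beta<e^{-n}$, we do not claim that Theorem 1 (i) is sharp. Theorem 2 leaves the constant open when $a/\ln n$ tends to a positive integer from above.

## Appendix B. Proofs

### B.1 Proofs of Lemmas 1 and 2 and Proposition 1

**Lemma 1.** Accept if a label is repeated among the $X$'s or among the $Y$'s. Otherwise, let $w$ be the number of labels which occur in both lists. Reject with probability $\min(1,\alpha(n)_w)$ if each of these labels is matched with itself. A fraction $1/(n)_w$ of the permutations does this, so (1) holds.

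Generate the sample from $2n$ independent uniform labels and $n$ independent coins. With probability at least $1-2n^2/J$, the labels are distinct. Then $w=W$ and all common labels are matched, which gives the power bound.

A pair is neutral if neither $X$-label equals either $Y$-label. This fails with probability at most $1-(1-\eta)^2+4/J$. ∎

**Lemma 2.** Let $t_i=\#\{j:y_j\in x_i\}$ and $T=\sum_it_i$, which is invariant under permutations. Reject if $T\ge2na$ and $y_i\notin x_i$ for all $i$.

Carlen et al. (2006) prove that $|\mathrm{per}A|\le n!\,n^{-n/2}\prod_i\|A_i\|_2$ for any $n\times n$ matrix with rows $A_i$. Take $A_{ij}=\mathbf 1\{y_j\notin x_i\}$. When $T\ge2na$, the fraction of rejecting permutations is at most
$$\prod_i(1-t_i/n)^{1/2}\le e^{-T/(2n)}\le\alpha.$$

Under the alternative, the $Y$-labels are distinct with probability at least $1-n^2/J$. Given this, $T$ is binomial with mean $n(n-1)q=16na$. Chernoff's bound gives $\mathbb P(T\le8na)\le e^{-2na}=\alpha^{2n}$.

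The mass of $(x,y)$ is $J^{-1}q^{|x|}(1-q)^{J-1-|x|}\mathbf 1\{y\notin x\}$. Hence a pair is neutral when $y'\notin x$ and $y\notin x'$, which has probability at least $(1-q)^2$. By (2), the type II error of a wild bootstrap test is at least $(1-\alpha)\mathbb P(S=0)\ge(1-\alpha)(1-q)^N$. ∎

**Proposition 1.** Let $u$ be a smooth density supported in $[0,1]$, and let $u_D$ be its translate by $D$. Choose $\rho$ with $\mathbb P(\mathrm{Poisson}(\rho)\ge2)>1-\beta$. Set $\eta=\rho/n$ and
$$p_{xy}=(1-\eta)\,u\otimes u+\eta\,u_D\otimes u_D.$$
Pairs drawn entirely from the first component are neutral, so $\mathbb ES\le N\eta$. The lower bound on $N$ follows from (2).

Use the kernel $\exp(-(x-x')^2/D)$ for both variables. Let $s_i,t_i\in\{0,1\}$ indicate whether $x_i$ and $y_i$ lie in the translated cluster. As $D\to\infty$, the HSIC core (Schrab et al., 2022, Section 2) converges uniformly on the clusters to
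$$(s_1-s_3)(s_2-s_4)(t_1-t_3)(t_2-t_4)\le|s_1-s_3|\,|s_2-s_4|.$$
For the observed data $t=s$, and equality holds in every term.

Suppose that $2\le W:=\sum_is_i<n/2$, and that $t\ne s$ is a rearrangement of $s$. We can choose four distinct indices, relabelled $1,\dots,4$, with $(s_1,t_1)=(1,0)$, $(s_3,t_3)=(0,0)$, $s_2=1$ and $s_4=0$. The inequality is strict for this term. For large $D$, only permutations preserving the labels can therefore reach the observed statistic. The p-value is then at most $1/\binom nW\le\alpha$. Finally, $\mathbb P(2\le W<n/2)>1-\beta$ for large $n$. ∎

### B.2 Proof of Lemma 3

We use $H^2\le\mathrm{KL}$, together with joint convexity and data processing for both divergences. The use of the chain rule is similar to that in finite de Finetti theorems (Gavalakis and Kontoyiannis, 2021).

**A least favourable mixture.** Modulo null sets, the level-$\alpha$ wild bootstrap tests form a convex weak\* compact subset of $L^\infty$, on which each power is continuous. By compactness, some finite subclass of $\mathcal A$ already admits no test with power $1-\beta$. Separate the compact convex set of power vectors from the orthant $[1-\beta,\infty)\times\dots\times[1-\beta,\infty)$. This gives a finitely supported prior on $P$ whose mixture $\mu$ of the laws $P^{2m}$ satisfies $\mu\psi<1-\beta$ for every such test.

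Identify laws with their densities, and let a bar denote averaging over all swaps. By Markov's inequality on each orbit, $\mathbf 1\{\mu>\bar\mu/\alpha\}$ satisfies (1). Hence $E=\{\mu\le\bar\mu/\alpha\}$ has $\mu(E)>\beta$.

Condition the joint law of $(P,\zeta_1,\dots,\zeta_m)$ on $E$. The pairs remain exchangeable given $P$. Let $\nu$ be their law, and let $\nu_j$ be the law of the first $j$ pairs. Then $\mathrm{KL}(\nu\|\bar\mu)\le a+b$. Set $r=M/2\le m/2$ and $\varepsilon=2(a+b)/m$.

**Swaps within a pair.** Let $T_j$ average over the swap of pair $j$, and let $\nu^{[j]}=T_{j+1}\cdots T_m\nu$. The function $\ln(\nu^{[j]}/\nu^{[j-1]})$ is invariant under swaps of later pairs. Telescoping and then marginalising gives
$$a+b\ge\mathrm{KL}(\nu\|\bar\mu)\ge\mathrm{KL}(\nu\|\bar\nu)=\sum_{j=1}^m\mathrm{KL}(\nu^{[j]}\|\nu^{[j-1]})\ge\sum_{j=1}^m\mathrm{KL}(\nu_j\|T_j\nu_j).$$
The last summands are nondecreasing in $j$, as is seen by dropping the first pair. Hence $\mathrm{KL}(\nu_r\|T_r\nu_r)\le\varepsilon$. By the triangle inequality and exchangeability, a swap within any one pair moves $\nu_r$ by at most $2\sqrt\varepsilon$ in $H$.

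**Swaps across pairs.** Under the conditioned law, let
$$D_j=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\zeta_j\mid P,\zeta_1,\dots,\zeta_{j-1})\,\big\|\,P^2\big).$$
The chain rule gives $\sum_jD_j\le\ln(1/\mu(E))\le b$. Exchangeability and convexity show that $D_j$ is nondecreasing. Thus $D_j\le2b/m$ for $j\le r$. If $\mu_M$ mixes $P^M$ over the conditioned law of $P$, it follows that $\mathrm{KL}(\nu_r\|\mu_M)\le Mb/m$.

Let $\nu'$ be obtained from $\nu_r$ by redrawing its last two pairs from $P^4$. Then $\mathrm{KL}(\nu_r\|\nu')\le D_{r-1}+D_r\le2\varepsilon$, and $\nu'$ is invariant under reordering its last four observations. Since the pairs are exchangeable, exchanging any two whole observations moves $\nu_r$ by at most $2\sqrt{2\varepsilon}$.

An exchange of $Y$-values across pairs is a composition of three maps: an exchange of observations, a swap within a pair, and the same exchange of observations again. Each map is an isometry for $H$. Therefore
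$$H^2(\nu_r,\nu_r^{(ij)})\le(4\sqrt2+2)^2\varepsilon\le120(a+b)/m.$$
Let $\lambda$ be the average of $\nu_r$ over all reorderings of the observations. Both bounds are preserved by convexity. ∎

### B.3 Proof of Theorem 1

#### B.3.1 Proof of Theorem 1 (i)

We use two standard inequalities. For a function $g$ with values in $[0,1]$,
$$\mu g\le\frac{\mathrm{KL}(\mu\|\nu)+\ln2}{\ln(1/\nu g)},\qquad\qquad\mathrm{KL}(\mu\|\nu)\le\Big(2+\ln\Big\|\frac{d\mu}{d\nu}\Big\|_\infty\Big)H^2(\mu,\nu).\tag{3}$$
The first follows from data processing. The second is in Massart (2007, Lemma 7.23).

**Reduction.** We may assume that $a,b\ge20$. Indeed, run $\phi$ on 151 disjoint blocks and take a majority vote. Since $4\alpha(1-\alpha)\le\alpha^{1/5}$ for $\alpha\le1/4$, this is a permutation test of level $(4\alpha(1-\alpha))^{151/2}\le\alpha^{15}$. Likewise, its type II error is at most $\beta^{15}$. Replacing $(n,a,b)$ by $(151n,15a,15b)$ changes the claimed bound by a constant factor.

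Let $\mathcal A=\{P:P^n\phi\ge1-\beta\}$, and suppose that no wild bootstrap test on $m$ pairs succeeds on $\mathcal A$. For a large absolute constant $C$, it suffices to derive a contradiction from each of
$$\text{(A)}\quad m\ge Cn\ln n\,\frac{a+b}a,\qquad\qquad\text{(B)}\quad m\ge Cn\,\frac{a+b}{\min(a,b,n)}.$$
Apply Lemma 3 with $M=4n$, and write $h=120(a+b)/m$.

**Revealing the matching.** Let $(Z_1,\dots,Z_M)\sim\lambda$. Almost surely there are no ties. Let $\mathcal G_t$ be generated by $Z_1,\dots,Z_t$, the unordered set of all $X$-values and the unordered set of all $Y$-values. Put $M_t=M-t+1$.

Given $\mathcal G_{t-1}$, the point $Z_t$ lies on the $M_t\times M_t$ grid of unused values. Write its conditional mass function as $e_t(\cdot)/M_t^2$. By exchangeability, $X_t$ is conditionally uniform, so $e_t\le M_t$. With $\mathrm{avg}$ denoting the mean over the grid, set
$$h_t=\mathrm{avg}\,(\sqrt{e_t}-1)^2.$$
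The law $M_t^{-1}\sum_{j\ge t}\lambda^{(tj)}$ agrees with $\lambda$ on $\mathcal G_{t-1}$ and makes $Z_t$ uniform on the grid. Convexity and data processing therefore give $\mathbb Eh_t\le h$.

Given $\mathcal G_0$, let $\mathcal V$ be the set of the $(M)_n^2$ sequences of $n$ grid points with distinct $X$-values and distinct $Y$-values. It is a union of orbits, so the mean of $\phi$ over $\mathcal V$ is at most $\alpha$.

**Case (A).** By the chain rule and (3), the relative entropy of $(Z_1,\dots,Z_n)$ with respect to a uniform element of $\mathcal V$ is at most $nh(2+\ln M)\le a/4$. Also $\mathrm{KL}(\lambda\|\mu_M)\le b/4$. Two applications of the first inequality in (3) give
$$\mathbb E_\lambda\phi(Z_1,\dots,Z_n)<1/3\qquad\text{and}\qquad\mathbb E_\lambda[1-\phi(Z_1,\dots,Z_n)]<1/3,$$
a contradiction.

**Case (B).** *Flag* step $t\le2n$ if $e_t(Z_t)>4$, and let $B$ count the flags. When $B\le n$, let $t_1<\dots<t_n$ be the first $n$ unflagged steps, and put $V=(Z_{t_1},\dots,Z_{t_n})$. Since $t_j\le j+B$ and $M_{t_j}>2n$,
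$$\prod_jM_{t_j}\ge(M)_n\big(1+B/(2n)\big)^{-n}\ge(M)_n\,e^{-B/2}.\tag{4}$$

Let $r_t=\mathrm{avg}(e_t\mathbf 1\{e_t>4\})$, which is at most $4h_t$. Let $r_t'$ be the fraction of the points $Z_t,\dots,Z_M$ at which $e_t>4$. Both have expectation equal to the probability of a flag at step $t$. Set $s=\min(a,b,n)/20$ and
$$\Omega=\Big\{B+\sum_{t\le2n}(h_t+r_t+r_t')\le s\Big\}.$$
The variable in braces has mean at most $26nh\le s/10$, so $\lambda(\Omega)\ge0.9$. We fix versions of the $e_t$. Then $\Omega$ and $V$ are fixed functions of the data, and make sense under $\mu_M$ too.

*A bound for skipping observations.* Consider any law and filtration under which $Z_t$ has conditional mass function $p_t$, supported in a finite set known at time 0, and conditional flag probability $\varrho_t$. For $g\ge0$,
$$\mathbb E\bigg[\mathbf 1\{B\le n\}\,\frac{g(V)\,e^{-\sum_{t\le2n}\varrho_t}}{\prod_jp_{t_j}(Z_{t_j})}\ \bigg|\ \text{time }0\bigg]\le\sum_vg(v),\tag{5}$$
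where $v$ runs over the possible values of $V$.

To see this, fix $v$ and start a process at 1. Until $n$ unflagged steps have occurred, multiply it at step $t$ by
$$\frac{\mathbf 1\{\text{flag}\}+\mathbf 1\{\text{no flag, and }Z_t\text{ is the next entry of }v\}/p_t(Z_t)}{1+\varrho_t}.$$
Each factor has conditional mean at most 1. Now use $1+\varrho_t\le e^{\varrho_t}$, multiply by $g(v)$ and sum over $v$.

*The test rarely rejects $V$.* Apply (5) under $\lambda$, with the filtration $\mathcal G_t$ and $g=\phi$. Writing $\Pi=\prod_je_{t_j}(Z_{t_j})$ and using (4),
$$\mathbb E_\lambda\big[\mathbf 1\{B\le n\}\,\phi(V)\,e^{-B-\sum_t r_t}/\Pi\big]\le\alpha.$$
Consider the factor which equals $e_t(Z_t)$ at an unflagged step and 1 at a flagged step. Its conditional mean is
$$1+\mathrm{avg}\big[(e_t^2-e_t)\mathbf 1\{e_t\le4\}\big]\le1+\mathrm{avg}\big[(e_t-1)^2\mathbf 1\{e_t\le4\}\big]\le1+9h_t,$$
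because $\mathrm{avg}[(e_t-1)\mathbf 1\{e_t\le4\}]\le0$. By Ville's inequality, $\Pi\le\exp(3+9\sum_th_t)$ outside an event of probability $e^{-3}$. Hence
$$\mathbb E_\lambda[\phi(V)\mathbf 1_\Omega]\le e^{-3}+\alpha e^{9s+3}<0.1.$$

*The test rarely accepts $V$.* Apply (5) under $\mu_M$ with $g=1-\phi$. This time, use the filtration generated by $Z_1,\dots,Z_t$ and the unordered set of all $M$ observations. Here $p_t=1/M_t$ and $\varrho_t=r_t'$. The mean of $1-\phi$ over the $(M)_n$ ordered subsamples has expectation at most $\beta$. By (4),
$$\mathbb E_{\mu_M}[(1-\phi(V))\mathbf 1_\Omega]\le\beta e^s.$$
Since $\mathrm{KL}(\lambda\|\mu_M)\le b/20$, inequality (3) gives
$$\mathbb E_\lambda[(1-\phi(V))\mathbf 1_\Omega]\le\frac{b/20+\ln2}{b-s}<0.1.$$
Adding the two bounds gives $\lambda(\Omega)<0.2$, a contradiction. ∎

#### B.3.2 Proof of Theorem 1 (ii)

Let $k=\lceil na/\ln n!\rceil\le n$, so that $(n)_k\ge(n!)^{k/n}\ge1/\alpha$. In Lemma 1, take $\eta=\min(1,8(k+b)/n)$. Then $\mathbb P(W<k)\le e^{-(k+b)}\le\beta/e$, by Chernoff's bound if $\eta<1$ and trivially if $\eta=1$. For large $J$, the permutation test has power at least $1-\beta$, and $\mathbb ES\le2N\eta$.

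By (2), power $3/4$ requires $N\ge a/(3\eta)$. Since $k\le1+2a/\ln n$, we obtain
$$N^*\gtrsim\max\Big(a,\ \frac{na}{b+a/\ln n}\Big).$$
This settles the case $a\ge b$. It also settles the case $(n-1)/32<a\le b\le n$, where $nb/a\lesssim a$.

In the remaining case, Lemma 2 applies, and $\alpha^{2n}+n^2/J\le\beta$ for large $J$. A wild bootstrap test needs $\frac34e^{-2qN}\le\beta$. This gives $N\ge b/(3q)\gtrsim nb/a$. ∎

### B.4 Proof of Theorem 2

#### B.4.1 A variance bound for bagging

Let $g_{ij}$, $1\le i<j\le n$, be bounded functions of $n$ observations, and let the weights $\omega_{ij}\ge0$ have sum at most 1. Take an i.i.d. training sample of size $Kn$, where $K\ge2$.

Put $z$ in position $i$ of $g_{ij}$ and $z'$ in position $j$. Average over all ways of filling the other positions with distinct training points. Let $\hat g(z,z')$ be the sum of these averages with weights $\omega_{ij}$. Also define
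$$G=\sum\omega_{ij}\,g_{ij}(Z_1,\dots,Z_n),\qquad\sigma^2=\sum\omega_{ij}\,\mathbb Eg_{ij}^2,\qquad\bar g(z,z')=\sum\omega_{ij}\,\mathbb E[g_{ij}\mid Z_i=z,Z_j=z'].$$
Below, $\hat g$ is evaluated at a fresh pair, and $P^2\hat g$ is its mean given the training sample.

**Lemma 4.** *We have $\mathbb E\hat g=\mathbb EG$, $\ \mathbb E\hat g^2\le\sigma^2$, $\ \mathbb E(\hat g-\bar g)^2\le\sigma^2/K$, and*
$$\mathrm{var}(P^2\hat g)\le\big(2\,\mathrm{var}\,G+4\sigma^2/n\big)/K.$$

*Proof.* Define $f(z_1,\dots,z_n)$ as $\hat g(z_1,z_2)$ computed with the training points $z_3,\dots,z_n$. Then $\mathbb Ef=\mathbb EG$ and $\mathbb Ef^2\le\sigma^2$. Given the fresh pair, $\hat g$ is a $U$-statistic of order $n-2$ with kernel $f$. Its variance is at most $(n-2)/(Kn)$ times that of its kernel (Hoeffding, 1948). This gives the first three claims.

For the last claim, let $f=\sum_Af_A$ be the Hoeffding decomposition. For $|A|=r$ with $A\cap\{1,2\}=\emptyset$, all the $f_A$ are given by one symmetric function $\chi_r$. Put $p_r=\binom{n-2}r/\binom nr\ge1-2r/n$. Hoeffding's variance formula gives
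$$\mathrm{var}(P^2\hat g)=\sum_{r=1}^{n-2}\binom{n-2}r^2\binom{Kn}r^{-1}\|\chi_r\|_2^2\le\sum_{r=1}^{n-2}K^{-r}\binom nr\|p_r\chi_r\|_2^2.$$

The functions $f$ and $G$ have the same full symmetrisation. Its component of order $r$ is $p_r\chi_r+\chi_r'$, where $\chi_r'$ is $\binom nr^{-1}$ times the sum of the symmetrised $f_A$ over the $r$-sets meeting $\{1,2\}$. By Jensen's inequality and Cauchy–Schwarz respectively,
$$\sum_{r\ge1}\binom nr\|p_r\chi_r+\chi_r'\|_2^2\le\mathrm{var}\,G,\qquad\binom nr\|\chi_r'\|_2^2\le\frac{2r}n\sum_{|A|=r}\|f_A\|_2^2.$$
The claim follows because $rK^{-r}\le1/K$. ∎

#### B.4.2 From a permutation test to bets on pairs

**Lemma 5.** *Fix $\beta,\delta\in(0,1)$ and let $n\to\infty$. Let the integers $k=k_n\ge1$ and the numbers $\eta=\eta_n\in(0,1]$ satisfy*
$$\kappa:=a/k\to\infty,\qquad n\eta\asymp k,\qquad(k-1)\ln n\le(1-\delta)a,$$
$$\mathbb P\big(\mathrm{Bin}(n,\eta)>(1-\delta)k\big)\le1-\beta-3\delta.$$
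*Then, for large $n$,*
$$N^*(n,\alpha,\beta)\le(1+2\delta)\,\frac{2\log_2(1/\alpha)}{\eta(2-\eta)}.$$

In this lemma and its proof, implicit constants may depend on the fixed parameters, but not on $n$, $\phi$ or $P$.

*Proof.* Use a training sample of size $Kn$, where $K$ is even, $K\to\infty$ and $K=o(\kappa)$. Use in addition
$$m=\Big\lceil(1+\delta)\frac{\log_2(1/\alpha)}{\eta(2-\eta)}\Big\rceil\asymp n\kappa$$
fresh pairs $\zeta_l$. The total sample size is $(1+o(1))2m$.

From $\phi$ and the training sample, we construct two functions $f_1,f_2$ with values in $[-1,1]$ which change sign under a swap. We reject if either product $\prod_{l\le m}(1+f_1(\zeta_l))$ or $\prod_{l\le m}(1+f_2(\zeta_l))$ reaches $2/\alpha$. Each product averages to 1 over the swaps, so (1) holds.

It suffices to show that the power tends to 1 along every sequence $(\phi,P)$ with $P^n\phi\ge1-\beta$. The construction will not depend on $P$.

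**Step 1: splitting the evidence.** Call a function *$i$-measurable* if it is invariant under permutations of $y_{i+1},\dots,y_n$. For such a function $g$, the average
$$A_ig(z)=\frac1{n-i+1}\sum_{j\ge i}g(z^{(ij)})$$
is $(i-1)$-measurable.

Let $F_i$ be the mean of $\frac12+\frac{\phi}{2\alpha}$ over the permutations of $y_{i+1},\dots,y_n$. Then $F_0\le1$ and $F_i\ge1/2$. The ratios $e_i=F_i/F_{i-1}$ satisfy $A_ie_i=1$, so $e_i\le n$ and $e_n=1$. Define
$$\xi_i=\mathbf 1\{e_i>\kappa^2+1\},\qquad W_i=\sum_{t\le i}\xi_t,\qquad\Phi_i=\sum_{t\le i}A_t\xi_t,\qquad R_i=\exp(\kappa^2\Phi_i/2)\prod_{t\le i}e_t^{(1-\xi_t)/2}.$$
We have $e_t^{(1-\xi_t)/2}\le(1+e_t-\kappa^2\xi_t)/2$ and $\kappa^2A_t\xi_t\le1$. For large $n$, it follows that
$$A_iR_i\le R_{i-1},\qquad R_i\le2\kappa R_{i-1},\qquad R_i^2\ge F_i\,n^{-W_i}\exp(\kappa^2\Phi_i).$$
Let $\mathcal E=\{\max_iR_i\ge\exp(\delta a/4)\}$. Outside $\mathcal E$,
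$$W_i<k\quad\Longrightarrow\quad F_i\exp(\kappa^2\Phi_i)\le\exp\big((1-\delta/2)a\big).\tag{6}$$
We show that $f_1$ succeeds when $P^n(\mathcal E)\ge\delta$, and that $f_2$ succeeds otherwise.

**Step 2: many small increments.** Let $c=\sqrt{2\kappa}$, and define $u_i>-1$ by $(1+u_i)^2=(1+R_i)/(1+R_{i-1})$. Then $1+u_i\le c$ and $A_iu_i\le-\frac12A_i(u_i^2)$. Also $u_i\ge\ln(1+u_i)+u_i^2/(2c)$. Therefore
$$D_i:=\sum_{t\le i}(u_t-A_tu_t)\ \ge\ \frac12\ln\frac{1+R_i}2+\frac1{2c}\sum_{t\le i}\big(u_t^2+A_t(u_t^2)\big).\tag{7}$$
Let $\tau$ be the first $i$ with $D_i\ge\delta a/10$, or $n$ if there is none. The increments of $D$ are at most $c\le\sqrt{2a}$. For large $n$ we thus have $-1\le D_\tau\le a$ everywhere, and $D_\tau\ge\delta a/10$ on $\mathcal E$.

Apply Lemma 4 with
$$g_{ij}(z)=\mathbf 1\{i\le\tau\}\big(u_i(z)-u_i(z^{(ij)})\big),\qquad\omega_{ij}=\frac1{n(n-i+1)}.$$
The indicator is $(i-1)$-measurable, so $\hat g$ changes sign under a swap. Moreover $|\hat g|\le c$ and $G=D_\tau/n$, and (7) gives $\sigma^2\lesssim ca/n$. Set $f_1=\kappa^{-3/4}\hat g$, so that $|f_1|\le1/2$ for large $n$.

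Suppose that $P^n(\mathcal E)\ge\delta$. Then $\mathbb EG\gtrsim a/n$, so $\sum_l\hat g(\zeta_l)$ has mean of order at least $\kappa a$. By Lemma 4, its variance is at most
$$m^2\,\mathrm{var}(P^2\hat g)+m\sigma^2=o(\kappa^2a^2).$$
Also $\sum_l\hat g(\zeta_l)^2=O_P(\kappa^{3/2}a)$. We have $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. Hence, for some $c'>0$ and with probability tending to 1,
$$\sum_l\ln(1+f_1(\zeta_l))\ge c'\kappa^{1/4}a-O_P(a)\ge a+\ln2.$$

**Step 3: a few large increments.** Let $\tilde\xi_i=\xi_i\mathbf 1\{W_{i-1}<k,\ \kappa^2\Phi_i\le2a\}$. The indicator is $(i-1)$-measurable, so
$$\sum_i\tilde\xi_i\le k,\qquad\sum_iA_i\tilde\xi_i\le2k/\kappa.$$
Apply Lemma 4 again, now with $g_{ij}=\tilde\xi_i$ and $\omega_{ij}=1/(n(n-i))$. Then $\hat g\in[0,1]$, $G\in[0,k/n]$ and $\sigma^2\le k/n$. Put
$$g(z)=\frac1n\sum_i\mathbb E[\tilde\xi_i\mid Z_i=z],\qquad\varepsilon=\Big(\frac1K+\frac{1+\ln n}n\Big)^{1/4}\to0.$$
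We claim that
$$\mathbb E\hat g(\zeta^\circ)\lesssim\varepsilon^4\eta,\qquad P^2\hat g=Pg+o_P(\eta),\qquad\mathbb E\big(\hat g(Z,Z')-g(Z)\big)^2\lesssim\varepsilon^4\eta.\tag{8}$$
The first quantity is at most $\frac2n\sum_i\mathbb EA_i\tilde\xi_i\le4k/(n\kappa)$. The second claim follows from Lemma 4.

For the third, the variables $\mathbb E[\tilde\xi_i\mid Z_i,Z_j]-\mathbb E[\tilde\xi_i\mid Z_i]$, $j>i$, are projections of $\tilde\xi_i$ onto mutually orthogonal subspaces. Summed over all $i<j$, their squared norms are thus at most $\sum_i\mathbb E\tilde\xi_i\le k$. By Cauchy–Schwarz,
$$\|\bar g-g\|_2^2\le k\sum\omega_{ij}^2\le k(1+\ln n)/n^2.$$
Together with $\mathbb E(\hat g-\bar g)^2\le k/(nK)$, this proves (8).

Fix $\theta\in(0,1)$ with $(1+\delta)\ln(1+\theta)>\ln2$, and define
$$w(z,z')=\min\Big(1,\frac{\max(\hat g(z,z'),\hat g(z',z))}\varepsilon\Big),\qquad f_2(\zeta)=\theta\big(w(\zeta)-w(\zeta^\circ)\big).$$

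**Step 4: the second bet succeeds.** Suppose that $P^n(\mathcal E)<\delta$. Outside $\mathcal E$, (6) shows that $W_{i-1}<k$ implies $\kappa^2\Phi_i\le2a$. It also shows that $\phi\ge\delta$ implies $W_n\ge k$, because then $F_n\ge\delta/(2\alpha)$. Since $P^n(\phi\ge\delta)\ge1-\beta-\delta$, we obtain
$$P^n\Big(\sum_i\tilde\xi_i=k\Big)\ge1-\beta-2\delta.\tag{9}$$
We deduce from this that
$$P^2w\ge(1-o_P(1))\,\eta(2-\eta).\tag{10}$$
Let $\mathcal H=\{g\ge2\varepsilon\}$ and $\mathcal B=\{(z,z'):|\hat g(z,z')-g(z)|>\varepsilon\}$. By (8), $P^2(\mathcal B)=o_P(\eta)$.

First suppose that $P(\mathcal H)\ge\eta$. We have $w=1$ whenever one of the two points lies in $\mathcal H$ and neither ordering lies in $\mathcal B$. Hence $P^2w\ge\eta(2-\eta)-2P^2(\mathcal B)$.

Now suppose that $P(\mathcal H)<\eta$. By (9) and the binomial assumption, with probability at least $\delta$ we have $\sum_i\tilde\xi_i=k$ while at most $(1-\delta)k$ of the $Z_i$ lie in $\mathcal H$. Therefore $P(g\mathbf 1_{\mathcal H^c})\ge\delta^2k/n$. By Cauchy–Schwarz and (8),
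$$P^2(\hat g\,\mathbf 1\{z\in\mathcal H\})=P(g\mathbf 1_{\mathcal H})+o_P(\eta).$$
Subtracting this from $P^2\hat g=Pg+o_P(\eta)$ gives $P^2(\hat g\,\mathbf 1\{z\notin\mathcal H\})\ge\delta^2k/n-o_P(\eta)$. For $z\notin\mathcal H$ and $(z,z')\notin\mathcal B$, we have $\hat g\le3\varepsilon$, and so $w\ge\hat g/(3\varepsilon)$. Thus
$$P^2w\ge\frac{\delta^2k/n-o_P(\eta)}{3\varepsilon}\ge2\eta$$
with probability tending to 1. This proves (10).

Finally,
$$\ln(1+f_2(\zeta))\ge w(\zeta)\ln(1+\theta)+w(\zeta^\circ)\ln(1-\theta).$$
Indeed, the left side is concave in $(w(\zeta),w(\zeta^\circ))$, and the inequality holds at the corners of $[0,1]^2$. By (8), $\sum_lw(\zeta_l^\circ)=o_P(m\eta)=o_P(a)$. By (10) and Chebyshev's inequality given the training sample,
$$\sum_lw(\zeta_l)\ge(1-o_P(1))(1+\delta)\,a/\ln2.$$
By the choice of $\theta$, the second product reaches $2/\alpha$ with probability tending to 1. ∎

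#### B.4.3 Conclusion of the proof

**Upper bounds.** For (i), apply Lemma 5 with $\eta=\rho/n$, where $0<\rho<\rho_k$, and with $\delta<1/k$ small enough. Then let $\delta\downarrow0$ and $\rho\uparrow\rho_k$. This argument does not use the assumption $\alpha\ge n^{-k}$.

For (ii), take $\delta$ small, $k=\lceil(1-\delta)a/\ln n\rceil$ and $\eta=(1-3\delta)a/(n\ln n)\sim(1-3\delta)\gamma$. The binomial probability tends to 0 because $k\to\infty$. Use $\log_2(1/\alpha)=\gamma\log_2n!$ and let $\delta\downarrow0$.

**Lower bounds.** Use Lemma 1 with $J$ growing fast enough. In case (i), take $\eta=(1+\delta)\rho_k/n$. Since $\alpha(n)_k\ge1-o(1)$, the permutation test eventually has power above $1-\beta$. In case (ii), take $\eta=\min(1,(1+\delta)\gamma)$. Then $W\ge\lceil\gamma n\rceil$ with probability tending to 1, and $(n)_{\lceil\gamma n\rceil}\ge1/\alpha$.

In both cases, suppose that $(N/2)\,\eta(2-\eta)\le(1-\delta)\log_2(1/\alpha)$. By Chebyshev's inequality, $S\le(1-\delta/2)\log_2(1/\alpha)$ with probability tending to 1. By (2), the power of every wild bootstrap test then tends to 0. Letting $\delta\downarrow0$ gives the matching bounds.

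**Part (iii).** The lower bound is (ii) with $\alpha=1/n!$. For the upper bound, take any sequence of levels and pass to a subsequence on which $a/\ln n\to x\in[0,\infty]$.

If $x=0$, Theorem 1 gives $N^*=o(n\ln n)$. If $x=\infty$, use (ii). Otherwise, the upper bound in (i) with $k=\lceil x\rceil$ gives $N^*\le(1+o(1))(k/\rho_k)\,n\log_2n$. By Markov's inequality, $k/\rho_k\le1/(1-\beta)<2$. ∎

### B.5 Proof of Proposition 2

Let $\psi$ be the mean, over all permutations $\sigma$ of $\{1,\dots,2n\}$, of
$$\phi\big(X_{\sigma(1)},\dots,X_{\sigma(n)};\,Y_{\sigma(n+1)},\dots,Y_{\sigma(2n)}\big).$$
It has the same power as $\phi$. Each term uses exactly one member of every pair $(X_i,Y_i)$. Hence the mean of $\psi$ over the exchanges equals the mean of $\phi(U_{\sigma(1)},\dots,U_{\sigma(2n)})$ over $\sigma$ and over independent uniform choices $U_i\in\{X_i,Y_i\}$. This is at most $\alpha$.

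For optimality, take two densities with disjoint supports and $\alpha=1/\binom{2n}n$. Rejecting when each sample lies in its own support is a level-$\alpha$ permutation test with power 1. A wild bootstrap test with $N$ observations per sample has power at most $\alpha2^N$. Any fixed positive power therefore requires $N\ge2n-O(\ln n)$. ∎
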